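# How Often Can States Be Confused? Two Complexity Thresholds for Periodic D-Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong periodic D-detectability requires that specified pairs of states of a discrete event system be distinguished again and again, however rarely, and deciding it is PSPACE-complete. We ask whether the problem stays hard if the positive instances distinguish the pairs almost all the time. Let $\rho$ be the worst-case long-run fraction of observations after which some specified pair is confused. The property holds exactly when $\rho<1$. For a fixed $\theta>0$ and systems with $n$ states, we show that telling $\rho\le n^{-\theta}$ from $\rho=1$ is PSPACE-complete for $\theta<2$, coNP-complete for $2\le\theta<4$, and NL-complete for $\theta\ge4$. For deterministic systems with all events observable and a set of initial states, the complexity drops from PSPACE to NL at $\theta=2$. The lower bounds hold for two events and one specified pair. In contrast, $\rho$ can be computed in polynomial time for ordinary detectability, and it has a randomized polynomial-time approximation scheme for systems with one observable event.

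## 1 Introduction

Shu, Lin, and Ying [12] introduced detectability of discrete event systems (DESs) to formalize when observations reveal the current state. Shu and Lin [11] relaxed it to D-detectability, where only the pairs of states listed in a specification have to be told apart. Strong D-detectability asks that the pairs be distinguished at every step after a bounded delay. Strong periodic D-detectability asks only that they be distinguished at bounded intervals.

Balun and Masopust [1] proved that deciding the first property is NL-complete, whereas deciding the second is PSPACE-complete. Zhang [13] established the PSPACE upper bound without the usual assumptions on deadlocks and unobservable loops. Zhang and Giua [14] gave a polynomial-time test for eventual strong detectability, where the delay may depend on the trajectory.

These properties sit at the two ends of a scale, and a user is likely to want something in between, such as distinguishing the pairs in 99% of the steps. The reduction of [1] does not address this requirement. It rotates a set of states around a cycle, and one unoccupied state on the cycle is enough to make the system periodically D-detectable. Its positive instances may therefore be confused nearly all the time. *How rare must confusion be for the verification to become easy?* To the best of our knowledge, this question has not been considered.

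We define the *confusion rate* $\rho$ as the largest long-run fraction of confused steps on a trajectory. We then study strong periodic D-detectability of $n$-state systems under the promise that $\rho\le n^{-\theta}$ or $\rho=1$. Table 1 gives the answer for every fixed $\theta>0$. There are two thresholds, and between them the problem is complete for coNP.

| | DESs | deterministic DESs |
|---|---|---|
| $0<\theta<2$ | PSPACE-c (Thm 7) | PSPACE-c (Thm 7) |
| $2\le\theta<4$ | coNP-c (Thm 10) | NL-c (Thm 4) |
| $\theta\ge4$ | NL-c (Thm 4) | NL-c (Thm 4) |

*Table 1. Complexity of telling $\rho\le n^{-\theta}$ from $\rho=1$. Deterministic DESs have all events observable and a set of initial states.*

Consequently, $\rho$ can be approximated within the factor $n^4$ in polynomial time, and within $n^2$ with an NP oracle. These exponents are optimal unless P = NP and $\mathrm{P}^{\mathrm{NP}}$ = PSPACE, respectively (Corollary 11). Section 5 describes cases where much better estimates are possible.

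The closest approximation result we know is due to Condon et al. [3]. They showed that the largest number of automata from a given list that accept a common string is PSPACE-hard to approximate within $n^\varepsilon$, for some $\varepsilon>0$. Together with the construction of [1], this points to hardness for some small exponent, but it does not locate either threshold.

We use three known ideas: the pair construction behind the detector of [11], the rotating cycle that [1] attaches to Kozen's intersection problem [7], and the checking of computations by fingerprints of Lipton [8] and Condon [2]. The new ingredients are a short certificate that captures a $1/n^2$ share of the rate, and an amplifier and a timer that keep the problem coNP-hard up to the exponent four.

## 2 Preliminaries and Definitions

A DES is a nondeterministic finite automaton (NFA) $G=(Q,\Sigma,\delta,I)$ whose events are divided into observable and unobservable ones. We write $n=|Q|$ and assume $n\ge2$. As in [1, 11], $G$ has no deadlocks and no loops of unobservable events. It is *deterministic* if all events are observable and $|\delta(q,a)|\le1$ for all $q$ and $a$. It may still have several initial states.

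The *estimate* after an observation is the set of states consistent with that observation. Eliminating the unobservable transitions preserves the states and the estimates. It takes polynomial time, and the presence of a resulting transition or initial state can be verified in NL. We therefore treat $\Sigma$ as observable, so that the estimate after $w$ is $\delta(I,w)$. By König's lemma, an infinite string is the observation of a trajectory if and only if all its prefixes have nonempty estimates.

The *observer* is the reachable part of the subset automaton of $G$. We keep the empty set as a state if it is reachable.

### 2.1 Complexity Conventions

A promise problem belongs to a complexity class if some language of the class agrees with it on all inputs satisfying the promise. Reductions must produce inputs satisfying the promise. They run in logarithmic space for NL-hardness and in polynomial time otherwise. We use that NL is closed under complement [5, 10] and that nondeterministic polynomial space equals PSPACE [9].

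## 3 Definition of the Confusion Rate Problem

Let $T\subseteq Q\times Q$ be a specification. A set $X\subseteq Q$ is *confusing* if $(X\times X)\cap T\ne\emptyset$. Supersets of confusing sets are confusing, and the empty set is not. Step $t$ of an infinite string $w=a_1a_2\cdots$ is confusing if $\delta(I,a_1\cdots a_t)$ is. The *confusion rate* is

$$\rho=\rho(G,T)=\sup_{w\in\Sigma^\omega}\ \limsup_{t\to\infty}\ \frac{|\{i\le t:\text{step } i \text{ of } w\text{ is confusing}\}|}{t}.$$

Strings that are not observations contribute zero. The definition also applies to NFAs with deadlocks. Sending all missing transitions to a new absorbing state that does not occur in $T$ removes the deadlocks, preserves determinism, and changes no confusing step. We call this *adding a sink*.

The DES $G$ is *strongly periodically D-detectable* if there is a $k$ such that, on every observation, any $k$ consecutive steps include one that is not confusing.

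**Lemma 1.** *The rate $\rho$ is the maximum, over the cycles of the observer, of the fraction of confusing states on the cycle. Moreover, $G$ is strongly periodically D-detectable if and only if $\rho<1$, and $\rho=0$ if and only if every observation has finitely many confusing steps.*

*Proof.* Every finite path of the observer decomposes into simple cycles and a simple path with at most $2^n$ states. This bounds $\rho$ by the maximum, and repeating an optimal cycle attains it. Arbitrarily long paths of confusing states exist exactly if some cycle has only confusing states. Finally, $\rho=0$ means that no confusing state lies on a cycle, that is, no path visits a confusing state twice. ∎

For a fixed real $\theta>0$, the problem $\mathrm{Gap}_\theta$ is the following.

> Given $G$ and $T$ such that either $\rho\le n^{-\theta}$ or $\rho=1$, decide whether $G$ is strongly periodically D-detectable.

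Hardness of $\mathrm{Gap}_\theta$ carries over to every property that follows from $\rho\le n^{-\theta}$ and implies strong periodic D-detectability.

## 4 Results

The problem is in PSPACE for every $\theta$, because it is in PSPACE without the promise [1]. We first improve this bound for $\theta\ge2$ and then prove the matching lower bounds.

### 4.1 Verification by Short Certificates

Let $H$ be the NFA whose states are the one- and two-element subsets of $Q$. Their number is
$$N=n(n+1)/2\le 3n^2/4.$$
The initial states are those contained in $I$, and $Z\xrightarrow{a}Z'$ is a transition if $Z'\subseteq\delta(Z,a)$. Choosing predecessors backwards shows that, for nonempty $u$, we have $Z\xrightarrow{u}Z'$ if and only if $Z'\subseteq\delta(Z,u)$. Likewise, $Z$ is reachable in $H$ if and only if it is contained in an estimate.

A *certificate* is a pair $(S,c)$, where $S$ is a reachable state of $H$ and $c$ is a nonempty string with $S\subseteq\delta(S,c)$. A *hit* is a nonempty prefix $c'$ of $c$ such that $\delta(S,c')$ is confusing. The *value* of the certificate is the number of hits divided by $|c|$.

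The value is at most $\rho$. Indeed, if $S\subseteq\delta(I,x)$, then $\delta(S,c')\subseteq\delta(I,xc^jc')$ for all $j$, so every hit recurs in every period of $xc^\omega$.

**Example 2.** Consider the system of Shu and Lin discussed in [1]. Its states $1,2,3$ are all initial, its transitions are $(1,a,1)$, $(1,b,2)$, $(2,a,3)$, $(3,a,2)$, and $T=\{(1,3)\}$. The string $a^\omega$ shows that $\rho=1$. The certificate $(\{1,3\},aa)$ has value $1/2$, and no certificate does better. ◇

The next lemma bounds this loss in general.

**Lemma 3.** *If $\rho>0$, then for every integer $L\ge1$ there is a certificate $(S,c)$ with $|c|\le L+N^2+N-2$ and at least $\lceil\rho L/N\rceil$ hits.*

*Proof.* The idea is to take a window of an optimal observer cycle, find one pair responsible for many of its confusing steps, and regenerate that pair quickly.

Repeat an optimal cycle of the observer. By averaging, some window of $L$ consecutive steps has at least $\rho L$ confusing steps. Let $X$ be the observer state at which the window starts, and let $v$ label the cycle from $X$, so that $\delta(X,v)=X$. The window is labeled by the prefix $y$ of $v^\omega$ of length $L$.

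Whenever $\delta(X,y')$ is confusing, so is $\delta(Z,y')$ for some state $Z\subseteq X$ of $H$. Hence a single $Z\subseteq X$ has this property for at least $\rho L/N$ nonempty prefixes $y'$ of $y$.

Put $Z_0=Z$. Since $\delta(X,v)=X$, we can successively choose states $Z_{i+1}\subseteq X$ of $H$ with $Z_{i+1}\xrightarrow{v}Z_i$. There are $i<j$ with $Z_i=Z_j$. Call this state $S$. It is reachable, and
$$S\xrightarrow{v^j}Z,\qquad S\xrightarrow{v^{j-i}}S.$$
Repeating the closed path gives an infinite path from $S$ labeled by $v^\omega$ that returns to $S$ infinitely often. Let $S'$ and $S''$ be its states after $v^j$ and after $v^jy$.

In the product $H\times H$, the state $(Z,S')$ is reachable from $(S,S)$, and hence it is reached by a string $u$ with $|u|\le N^2-1$. In $H$, a string $u'$ with $|u'|\le N-1$ leads from $S''$ to $S$. Put $c=uyu'$. Then
$$S\xrightarrow{u}S'\xrightarrow{y}S''\xrightarrow{u'}S,$$
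so $(S,c)$ is a certificate. Since $Z\subseteq\delta(S,u)$, each of the prefixes $y'$ above gives a hit $uy'$. ∎

**Theorem 4.** *Every DES has $\rho=0$ or $\rho>n^{-4}$. Every deterministic DES has $\rho=0$ or $\rho>n^{-2}$. Deciding whether $\rho=0$ is in NL. The problem $\mathrm{Gap}_\theta$ is NL-complete for $\theta\ge4$, and for deterministic DESs it is NL-complete for $\theta\ge2$.*

*Proof.* Assume $\rho>0$. Lemma 3 with $L=1$ gives $\rho\ge1/(N^2+N-1)>n^{-4}$.

Now let $G$ be deterministic, and take a confusing observer state $X$ and a nonempty $v$ with $\delta(X,v)=X$. Then $v$ permutes $X$, so a confusing state $Z\subseteq X$ of $H$ lies on a cycle of $H$. A shortest such cycle has a label $c$ with $|c|\le N$. The certificate $(Z,c)$ has a hit, and so $\rho\ge1/N>n^{-2}$.

By Lemma 3, $\rho>0$ if and only if some certificate has a hit. This is equivalent to the existence of states $S,Y,S'$ of $H$ such that

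1. $S$ is reachable and $Y$ is confusing,
2. a nonempty string leads from $(S,S)$ to $(Y,S')$ in $H\times H$, and
3. $S$ is reachable from $S'$.

These conditions can be checked in NL, and therefore so can $\rho=0$. In the stated ranges of $\theta$, the promise reduces to $\rho\in\{0,1\}$, which proves membership.

For hardness, we adapt the NL-hardness reduction of [1]. Take an acyclic graph of out-degree at most two with nodes $s$ and $t$, where $t$ has no outgoing edge. Label the edges leaving each node by distinct events from $\{0,1\}$, add both self-loops to $t$, and add a sink $z$. Let $I=\{s,z\}$ and $T=\{(t,z)\}$. This deterministic DES has $\rho=1$ if $t$ is reachable from $s$, and $\rho=0$ otherwise. ∎

**Theorem 5.** *If $\rho>0$, there is a certificate with $|c|\le5(N^2+N)$ and value greater than $\rho/n^2$. Consequently, $\mathrm{Gap}_\theta$ is in coNP for $\theta\ge2$.*

*Proof.* Apply Lemma 3 with $L=4(N^2+N)$. Then $|c|\le5L/4$, and the value is at least
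$$\frac{4\rho}{5N}\ge\frac{16\rho}{15n^2}.$$
A certificate of this length can be guessed and evaluated in polynomial time. One with value greater than $n^{-2}$ exists if $\rho=1$, and none exists if $\rho\le n^{-2}$. ∎

### 4.2 Hardness of Verification

Both remaining lower bounds start from a version of the intersection problem with a large gap. The proof is the fingerprinting argument of [2, 8], stated for deterministic finite automata (DFAs). From now on, constants may depend on the language $K$ and on $\theta$, but not on the input.

**Lemma 6.** *For every $K\in$ PSPACE there is a polynomial $\ell_0$ with the following property. Given an input $x$, an integer $\ell\ge\ell_0(|x|)$, and a prime $p\ge\ell$, we can construct DFAs $A_0,\dots,A_{p-1}$ over $\{0,1\}$ in time polynomial in $p$. Each has $O(\ell p^2)$ states and one marked state, which is not initial and has no outgoing transitions. Furthermore:*

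1. *If $x\in K$, then all the DFAs accept a common string $w$. If $K\in$ NP, we can ensure $|w|\le\ell^3$.*
2. *If $x\notin K$ and all the DFAs are started together on any string, then at most $\ell$ of them ever reach the marked state, and they do so at the same step.*

*Proof.* Fix a one-tape nondeterministic Turing machine for $K$ that works in polynomial space, and in polynomial time if $K\in$ NP. We may assume that it makes at least one step. Choose $\ell_0$ so that its configurations can be written as strings of length $\ell$ over a fixed alphabet $\Delta$ with $|\Delta|\le\ell$. In the NP case, also require that it halts within $\ell$ steps. Identify $\Delta$ with a subset of the field $\mathbb F_p$.

Write $[C,D]$ for two configurations placed on parallel tracks. A *transcript* is a string
$$[C_1,D_1][C_2,D_2]\cdots[C_m,D_m]\,\#,$$
where $C_1$ is the initial configuration on $x$, each $D_j$ is a successor of $C_j$, and $D_m$ is accepting. A DFA with $O(\ell)$ states recognizes the transcripts, because the successor relation is local.

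For $r\in\mathbb F_p$, let $\varphi_r(C)=\sum_{i=0}^{\ell-1}C[i]r^i$. The DFA $A_r$ accepts the transcripts that satisfy $\varphi_r(D_j)=\varphi_r(C_{j+1})$ for all $j<m$. Besides the position in the block, it needs only two field elements, so $O(\ell p^2)$ states suffice. We encode the symbols by binary strings of equal length, at the cost of a constant factor.

If $x\in K$, an accepting computation gives a transcript accepted by every $A_r$. In the NP case its length is $O(\ell^2)$, which is at most $\ell^3$ for a large enough $\ell_0$.

If $x\notin K$, every transcript has some $j$ with $D_j\ne C_{j+1}$. Then $\varphi_r(D_j)-\varphi_r(C_{j+1})$ is a nonzero polynomial in $r$ of degree less than $\ell$, so fewer than $\ell$ of the DFAs accept the transcript. Because of the end marker, a string has at most one prefix that encodes a transcript. ∎

#### The case $\theta<2$

**Theorem 7.** *For $0<\theta<2$, the problem $\mathrm{Gap}_\theta$ is PSPACE-complete. It is PSPACE-hard even for deterministic DESs with two events and $|T|=1$.*

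*Proof.* We chain the automata of Lemma 6 so that a false computation must pass several tests in turn. The chains feed two cycles of coprime lengths, and the rate is the product of the occupied fractions of the two cycles.

Formally, let $K\in$ PSPACE. Choose an integer $d\ge2$ with $\theta(d+3)<2d-2$. Take $\ell\ge\ell_0(|x|)$ above a sufficiently large constant, and a prime $p$ with $\ell^d\le p\le2\ell^d$. Put $k=p^d$.

For each tuple $(r_1,\dots,r_d)\in\mathbb F_p^d$, form a *chain* of fresh copies of $A_{r_1},\dots,A_{r_d}$ by identifying the marked state of each copy with the initial state of the next. Number the chains $0,\dots,k-1$.

Create two cycles $u_0,\dots,u_{k-1}$ and $v_0,\dots,v_{k-2}$, on which both events advance by one state. Identify the last state of chain $i$ with $u_i$. For $i\le k-2$, take a second copy of chain $i$ and identify its last state with $v_i$. The initial states are the first states of all these chains. Add a sink and let $T=\{(u_0,v_0)\}$. The resulting DES is deterministic, and $n=O(\ell p^{d+2})$. Thus $n\le p^{d+3}$ for large $\ell$.

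Assume $x\in K$, and let $w$ be the common string. After $w^d$, the estimate consists of all states of both cycles, and it never changes again. Hence $\rho=1$.

Assume $x\notin K$, and fix an infinite string. By Lemma 6 and induction on $i$, all chains that complete their $i$th automaton do so at the same step, and their coordinate $r_i$ belongs to a set of at most $\ell$ values. Hence at most $\ell^d\le p$ runs enter each cycle. A pair of runs, one on each cycle, is at $(u_0,v_0)$ exactly once in every $k(k-1)$ steps. For large $\ell$, therefore,
$$\rho\le\frac{p^2}{k(k-1)}\le2p^{2-2d}\le p^{-\theta(d+3)}\le n^{-\theta}.$$

We have reduced the complement of $K$ to $\mathrm{Gap}_\theta$, and PSPACE is closed under complement. ∎

#### The case $2\le\theta<4$

By Theorem 4, hardness in this range requires nondeterminism. We first construct an *amplifier*. It keeps a state $f$ in the estimate for a long time if $x\in K$, and it can place $f$ there only a few times otherwise.

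**Lemma 8.** *Let $K\in$ NP, let $d\ge1$ be a fixed integer, and let $x,\ell,p$ be as in Lemma 6. Put $g=d(\ell^3+1)$. In time polynomial in $p$ we can construct an NFA $B$ over $\Gamma_0=\{0,1,e_1,\dots,e_d\}$ with $O(\ell p^3)$ states, an initial set $J$, and a state $f$, such that:*

1. *If $x\in K$, there is a string $W$ with $|W|\ge p^d$ such that $f\in\delta(J,W')$ for every nonempty prefix $W'$ of $W$.*
2. *If $x\notin K$, every finite or infinite string has at most $g(\ell^d+1)$ prefixes $W'$ with $f\in\delta(J,W')$.*

*Proof.* The NFA has levels $1,\dots,d$. Level $i$ contains copies of $A_0,\dots,A_{p-1}$. Let $J_i$ be the set of their initial states, and let $q_{i,r}$ be the marked state of the copy of $A_r$.

The marked states form a queue. Each $q_{i,r}$ has a self-loop under every event except $e_i$. Under $e_i$, it goes to $q_{i,r-1}$ if $r>0$, and to every state of $J_{i+1}$ if $r=0$.

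Here $J_{d+1}=\{z_0\}$, where $z_0,\dots,z_{g-1}$ is a new path on which every event advances by one state. Every $z_j$ also goes to a new state $f$ under every event, and $f$ has no outgoing transitions. Thus each occurrence of $z_0$ in the estimate puts $f$ into the next $g$ estimates. We set $J=J_1\cup\{z_0\}$.

Assume $x\in K$, with common string $w$ of length at most $\ell^3$. Define
$$W_{d+1}=\varepsilon,\qquad W_i=w\,(e_iW_{i+1})^p,\qquad W=W_1.$$
Read from $J_i$, the string $w$ fills the queue of level $i$. The string $W_{i+1}$ contains no $e_i$ and leaves that queue in place. Hence each of the $p$ occurrences of $e_i$ in $W_i$ puts $J_{i+1}$ into the estimate.

By induction, $z_0$ is in the estimate after each of the $p^d$ occurrences of $e_d$ in $W$. The first occurrence is at step $d(|w|+1)\le g$, consecutive occurrences are at most $g$ steps apart, and $W$ ends with $e_d$. This proves the first claim.

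Assume $x\notin K$, and fix a string. Let $\Lambda_1=\{0\}$, and let $\Lambda_{i+1}$ be the set of steps at which some run moves from $q_{i,0}$ to $J_{i+1}$. Every run in level $i$ starts from $J_i$ at a step of $\Lambda_i$ and is deterministic until it leaves the level. Of the $p$ runs starting at one such step, at most $\ell$ reach the queue, and each of these leaves the level at most once. Hence $|\Lambda_{i+1}|\le\ell|\Lambda_i|$.

It follows that $z_0$ is in the estimate at most $\ell^d+1$ times, which proves the second claim. ∎

Our construction will confuse the states for at least half of the time if $x\in K$. The next lemma raises this fraction to one by running two copies, and it also makes the alphabet binary.

**Lemma 9.** *Let $G$ be an NFA with $n$ states over a fixed alphabet $\Gamma$, and let $T=\{(f,h)\}$. In polynomial time we can construct a DES $G'$ with $O(n)$ states and two events, both observable, and a one-pair specification $T'$, such that $\rho(G',T')\le2\rho(G,T)$. Moreover, $\rho(G',T')=1$ if there are $w^1,w^2\in\Gamma^\omega$ such that all but finitely many steps are confusing on at least one of them.*

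*Proof.* Fix $\lambda$ and a surjection from $\{0,1\}^\lambda$ onto $\Gamma\times\Gamma\times\{1,2\}$. Cut into blocks of length $\lambda$, an infinite binary string encodes two strings $w^1,w^2\in\Gamma^\omega$ and a sequence of selectors $\sigma_1\sigma_2\cdots$.

The states of $G'$ are tuples $(i,q,\sigma,y)$. Here $i\in\{1,2\}$ names a copy of $G$, $q\in Q$, $\sigma$ is the latest selector, and $y$ is the unfinished block. The initial states are $(i,q,1,\varepsilon)$ with $q\in I$. Each bit is appended to $y$. When this completes a block encoding $(\gamma_1,\gamma_2,\sigma')$, the state moves to all $(i,q',\sigma',\varepsilon)$ with $q'\in\delta(q,\gamma_i)$.

Add new states $f'$ and $h'$. Under both bits, let every $(i,f,i,y)$ also go to $f'$, and every $(i,h,i,y)$ also go to $h'$. Add a sink and put $T'=\{(f',h')\}$.

For $t\ge1$, each of the steps $\lambda t+1,\dots,\lambda t+\lambda$ is confusing in $G'$ if and only if step $t$ of $w^{\sigma_t}$ is confusing in $G$. This gives the upper bound. The last claim follows by always selecting a string on which the step is confusing. ∎

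**Theorem 10.** *For $2\le\theta<4$, the problem $\mathrm{Gap}_\theta$ is coNP-complete. It is coNP-hard even for DESs with two events, both observable, and $|T|=1$.*

*Proof.* Membership is Theorem 5. For hardness, we control the amplifier by a timer made of four cycles with pairwise coprime lengths. Two cycles are needed to trigger confusion, and the other two must survive for it to be triggered again. Each repetition therefore takes at least the product of the four lengths.

Formally, let $K\in$ NP. Choose an integer $\kappa\ge4$ with $\theta(\kappa+1)<4\kappa-1$, and put $d=4\kappa+1$. Take $\ell\ge\ell_0(|x|)$ above a sufficiently large constant, and a prime $p$ with $\ell^{d+4}\le p\le2\ell^{d+4}$. Let $B$ be the amplifier of Lemma 8. For large $\ell$ we have $g(\ell^d+1)\le p$.

Let $m_1,m_2,m_3,m_4$ be the least powers of $2,3,5,7$, respectively, that are at least $p^\kappa$. Their product $m$ satisfies
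$$p^{4\kappa}\le m<7^4p^{4\kappa}<p^d.$$

The NFA $G$ has the events $\Gamma_0\cup\{s,a,b\}$. It consists of $B$, a state $h$, and the states $(j,i)$ for $j\in\{1,2,3,4\}$ and $i\in\mathbb Z_{m_j}$. Besides the transitions of $B$, it has exactly the following ones.

- Under $a$, every $(j,i)$ goes to $(j,i+1)$.
- For $j\in\{1,2\}$, the state $(j,0)$ has self-loops under $\Gamma_0\cup\{s\}$, and under $s$ it also goes to $(j+2,0)$.
- For $j\in\{1,2\}$, the state $(j,-1)$ goes to $(j,0)$ under $b$.
- Under $b$, the state $(3,-1)$ goes to every state of $J$, and $(4,-1)$ goes to $h$.
- The state $h$ has self-loops under $\Gamma_0$.

The initial states are $(1,0)$ and $(2,0)$, and $T=\{(f,h)\}$. The number of states is $O(p^\kappa+\ell p^3)=O(p^\kappa)$. Let $G'$ be obtained from $G$ by Lemma 9. For large $\ell$, it has $n\le p^{\kappa+1}$ states.

Assume $x\in K$. Take $W$ from Lemma 8 and let
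$$w^1=(s\,a^{m-1}\,b\,W)^\omega.$$
After each factor $sa^{m-1}b$, the estimate contains $(1,0)$, $(2,0)$, $h$, and $J$. Hence all $|W|$ steps of the following factor $W$ are confusing. Since $|W|\ge p^d\ge m+1$, they cover at least half of the period.

The event $0$ preserves the initial estimate, so on $w^2=0^{|W|}w^1$ the same confusing steps occur $|W|$ steps later. Every sufficiently late step is thus confusing on $w^1$ or on $w^2$. By Lemma 9, $G'$ has rate one.

Assume $x\notin K$, and fix an infinite string over the events of $G$. The states of $B$ and the state $h$ are entered from outside only under $b$, and they survive only events of $\Gamma_0$. Cycles 3 and 4 are entered only under $s$, and runs remain in them only under $a$. Hence every confusing step lies in the part $\beta$ of a factor
$$s\,a^i\,b\,\beta,\qquad i\equiv-1\pmod{m_3m_4},$$
where $\beta$ is a maximal, possibly infinite, block of events from $\Gamma_0$. Call such a factor a *round* if it contains a confusing step. Distinct rounds are disjoint.

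At the beginning of $\beta$, the states of $B$ in the estimate are exactly those of $J$. By Lemma 8, a round therefore has at most $p$ confusing steps. If there are finitely many rounds, the string contributes zero to the rate.

Suppose there are infinitely many rounds. Each of cycles 1 and 2 carries at most one state of the estimate, and neither can be entered from outside. Every round needs both $(1,0)$ and $(2,0)$ just before its event $s$. Since a later round always exists, both runs must survive the event $b$ of the current round, which forces $i\equiv-1\pmod{m_1m_2}$.

Consequently, $i\equiv-1\pmod m$, and every round is longer than $m$. This gives $\rho(G,T)\le p/m$. For large $\ell$, we obtain
$$\rho(G',T')\le2p^{1-4\kappa}\le p^{-\theta(\kappa+1)}\le n^{-\theta}.$$

We have reduced the complement of $K$ to $\mathrm{Gap}_\theta$. ∎

### 4.3 Approximation of the Rate

To approximate $\rho$ within a factor $F$ means to output a number in the interval $[\rho/F,\rho]$.

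**Corollary 11.** *Let $0<\varepsilon<1$ be fixed.*

1. *The rate can be approximated within $n^4$ in polynomial time. Approximating it within $n^{4-\varepsilon}$ is NP-hard.*
2. *It can be approximated within $n^2$ in polynomial time with an NP oracle, and without an oracle for deterministic DESs. Approximating it within $n^{2-\varepsilon}$ is PSPACE-hard, even for deterministic DESs.*
3. *For every fixed rational $0<\gamma<1$, deciding whether $\rho\le\gamma$ is PSPACE-complete.*

*Proof.* By Theorem 4, we may output $0$ if $\rho=0$, and otherwise $n^{-4}$, or $n^{-2}$ for a deterministic DES. With an NP oracle, we find the largest value of a certificate of length at most $5(N^2+N)$. There are polynomially many candidate values, and Theorem 5 gives the factor $n^2$.

An approximation within $n^{\theta'}$ decides $\mathrm{Gap}_\theta$ whenever $\theta'<\theta$. The lower bounds in the first two items thus follow from Theorems 10 and 7.

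For the third item, $\rho>\gamma$ can be verified in polynomial space by guessing a cycle of the observer step by step and counting its confusing states in binary. Hardness follows from Theorem 7, whose instances can be made large enough that $n^{-\theta}\le\gamma$. ∎

## 5 Tractable Cases

We now turn to three special cases considered in [1]. The first is ordinary detectability, where $T$ consists of all pairs of distinct states. The second is that of a single observable event, for which strong periodic D-detectability is NP-complete. The third is the class of *rpoDESs*. After the elimination of unobservable events, these systems have no cycles other than self-loops, and $q\in\delta(q,a)$ implies $\delta(q,a)=\{q\}$.

**Theorem 12.**

1. *For ordinary detectability, $\rho$ can be computed exactly in polynomial time.*
2. *For a single observable event, a randomized algorithm computes $\rho$ up to relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*
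3. *For rpoDESs, $\rho\in\{0,1\}$, and which of the two cases holds can be decided in NL.*

*Proof.* (1) A set is now confusing exactly if it has at least two elements. Let $\mu$ be the largest fraction of two-element states on a reachable cycle of $H$. Along any path of $H$ from an initial state, the states are contained in the corresponding estimates. Hence $\mu\le\rho$.

For the converse, we use the backward argument behind the detector [11, 13]. Let $X_0,\dots,X_t$ be successive nonempty estimates. Starting from $i=t$, choose sets $Z_i\subseteq X_i$ of size $\min(2,|X_i|)$ such that $Z_{i-1}$ contains a predecessor of each element of $Z_i$. These sets form a path of $H$, which has at most $\mu t+N$ two-element states by the decomposition into cycles. Hence $\rho\le\mu$. Karp's algorithm [6] computes $\mu$ in polynomial time.

(2) The observer is a path followed by a cycle, with at most $2^n$ states in total. Choose $t$ uniformly from $\{2^n,\dots,2^n+2^k-1\}$, where $k=n+\lceil\log_2(2n^4/\varepsilon)\rceil$. The probability that step $t$ is confusing differs from $\rho$ by at most $2^{n-k}\le\varepsilon n^{-4}/2$.

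As in [1], the estimate at step $t$ can be computed by repeated squaring of the transition matrix. By Chebyshev's inequality, $O(n^8/\varepsilon^2)$ samples determine $\rho$ up to additive error $\varepsilon n^{-4}$ with probability at least $3/4$. If $\rho=0$, no sample is confusing. Otherwise $\rho>n^{-4}$ by Theorem 4, and the relative error is at most $\varepsilon$.

(3) The observer of an rpoDES has no cycles other than self-loops [1]; see also [4]. Lemma 1 gives $\rho\in\{0,1\}$, and Theorem 4 applies. ∎

**Example 13.** The condition $\rho=0$ is weaker than strong D-detectability, even for rpoDESs. Take the initial state $1$, the transitions $(1,a,1)$, $(1,b,2)$, $(1,b,3)$, $(2,a,4)$, $(3,a,4)$, $(4,a,4)$, and $T=\{(2,3)\}$. Every observation has at most one confusing step, so $\rho=0$. However, the estimate after $a^kb$ is confusing for every $k$, so the system is not strongly D-detectable.

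The argument for rpoDESs in [1] identifies strong periodic D-detectability with strong D-detectability. The example shows that it should be identified with $\rho=0$ instead. By Theorem 12, the NL bound stated there remains valid. ◇

## 6 Conclusions

We classified strong periodic D-detectability under the promise that the confusion rate is at most $n^{-\theta}$ or equal to one, for every fixed $\theta>0$. The problem remains PSPACE-complete for all $\theta<2$, so its difficulty does not come from systems that only barely satisfy the property. At $\theta=2$, the contribution of a single pair of states suffices for a short certificate, and the complexity drops to coNP. At $\theta=4$, no positive rate is small enough to meet the promise, and it drops to NL. We leave open whether the approximation scheme for a single observable event can be derandomized.

## References

[1] J. Balun and T. Masopust. On verification of D-detectability for discrete event systems. arXiv:1912.07312, 2019.

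[2] A. Condon. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity* 3, 1993.

[3] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago Journal of Theoretical Computer Science*, 1995.

[4] M. Krötzsch, T. Masopust, and M. Thomazo. Complexity of universality and related problems for partially ordered NFAs. *Information and Computation* 255, 2017.

[5] N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing* 17, 1988.

[6] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23, 1978.

[7] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

[8] R. J. Lipton. Efficient checking of computations. *STACS*, 1990.

[9] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.

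[10] R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica* 26, 1988.

[11] S. Shu and F. Lin. Generalized detectability for discrete event systems. *Systems & Control Letters* 60, 2011.

[12] S. Shu, F. Lin, and H. Ying. Detectability of discrete event systems. *IEEE Transactions on Automatic Control* 52, 2007.

[13] K. Zhang. New methods for verifying strong periodic detectability and strong periodic D-detectability of discrete-event systems. arXiv:2109.08854, 2021.

[14] K. Zhang and A. Giua. On detectability of labeled Petri nets and finite automata. arXiv:1802.07551, 2018.
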